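# A Short Proof of the Confidence Bound for Online Inverse Reinforcement Learning under Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Arora, Doshi and Banerjee showed that their online method RIMEO learns reward weights whose demonstration log likelihood is, with high confidence, nearly as large as that of the expert's weights. We give a short proof of this theorem. Bayes' rule splits the loss into a noise-free loss and the logarithm of a ratio of posteriors. Jensen's inequality bounds the first part. The ratio has mean one, so Markov's inequality bounds the second. The proof needs no concentration bound for the expert's features and no propagation of errors through the observation model. It also sharpens the bound: the term due to a demonstration of $N$ trajectories has order $1/N$ instead of $1/\sqrt N$.

**Keywords:** Inverse reinforcement learning, Maximum entropy, Likelihood ratio

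## 1 Introduction

Inverse reinforcement learning (IRL) recovers a reward function from an expert's behavior. A robot that learns by watching receives this behavior in installments, through sensors whose error rates it may not know. Arora, Doshi and Banerjee [1] address this setting with RIMEO. Each session of the method estimates an observation model, uses it to impute the expert's feature expectations, and fits reward weights to them. The main theorem of [1] bounds the resulting loss in log likelihood.

The route to that theorem passes through a bound on the feature constraints [1, Lemma 2], which combines three errors. The first is the deviation of each empirical feature from its mean, inherited from [2]. The second is the error of imputation. The third is the error of the observation model, accumulated over observation features and time steps. The constraint bound is then converted into a likelihood bound.

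We show that the first and third errors need not be analyzed. The imputation assumption of [1] already makes the learned weights fit the hidden trajectories nearly as well as the expert's weights do. A learner that does not see those trajectories is unlikely to fare much worse on the observations than on the trajectories themselves, whatever the sensor. The proof of each fact takes a few lines, and together they give the theorem with its original constants.

## 2 Related Work

Ziebart et al. [3] introduced maximum entropy IRL, and Shahryari and Doshi [4] extended it to noisy observations. The incremental framework I2RL [2] supplies the confidence bounds on which [1] builds. More recently, Schlaginhaufen and Kamgarpour [5] obtained $1/N$ rates for the population risk of entropy-regularized IRL. Their result concerns noise-free demonstrations and a different loss.

The closest earlier technique is that of Dudík, Phillips and Schapire [6], who bound the log loss of a maximum entropy fit by the error in its feature expectations. Our Lemma 1 is an unregularized version of their argument. The shortest proof we can assemble along their lines requires Hoeffding's inequality, a union bound over features, an intermediate vector of expectations, and a further inequality to pass from hidden to observed data. Appendix B gives that proof, since it also covers some other conventions. Our Lemma 2 replaces all four steps.

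The ingredients of Lemma 2 are classical. Its decomposition of the likelihood underlies expectation-maximization (EM) [7] and appears in [4, Eq. 18]. Markov's inequality for a likelihood ratio is known as Barron's no-hypercompression inequality (see [8]). Our contribution is to apply it conditionally on the observations, where the learned weights are constant.

## 3 Background

Let $\Xi$ be the finite set of trajectories, each of length at most $L$. Given $K$ binary reward features $\phi_k$ and a discount $\gamma\in(0,1)$, put $f_k(\xi)=\sum_{t\ge0}\gamma^t\phi_k(\langle s,a\rangle_t)$, so that $0\le f_k\le 1/(1-\gamma)$. Maximum entropy IRL uses the log-linear model

$$P(\xi;\theta)=\frac{w(\xi)e^{\theta\cdot f(\xi)}}{Z(\theta)},\qquad Z(\theta)=\sum_{\xi\in\Xi}w(\xi)e^{\theta\cdot f(\xi)}. \tag{1}$$

The fixed factor $w>0$ may be constant or may carry the transition probabilities. For $x\in\mathbb R^K$, write

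$$\ell(\theta;x)=\theta\cdot x-\log Z(\theta).$$

### 3.1 Robust IRL and Its Likelihood

Fix a session $i$. By its end, the expert has drawn $N$ independent trajectories $g=(g_1,\dots,g_N)$ from $P(\cdot\,;\theta_E)$, where $\theta_E$ is the true weight vector. The sensor turns each $g_n$ independently into an observation $o_n$. The accumulated demonstration, denoted $\Xi_{d,1:i}$ in [1], is $o=(o_1,\dots,o_N)$.

The main text of [1] gives no formula for the demonstration log likelihood. We use the definition from the Robust IRL method that RIMEO extends [4, Eq. 17]:

$$LL(\theta)=\frac1N\log P(o;\theta),\qquad P(o;\theta)=\sum_gP(o\mid g)P(g;\theta).$$

Here $P(g;\theta)=\prod_nP(g_n;\theta)$, and $P(o\mid g)$ is the true sensor law, which the learner need not know. Section 4.2 treats other readings of $LL$.

The noise-free feature expectations are $\hat\phi=\frac1N\sum_nf(g_n)$. By (1), $\frac1N\log P(g;\theta)$ equals $\ell(\theta;\hat\phi)$ plus a term that does not depend on $\theta$.

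### 3.2 Sessions of RIMEO

RIMEO uses its learned observation model to maintain an estimate $\tilde\phi$ of $\hat\phi$. In [1] these vectors are written $\hat\phi^{1:i}_{\theta^i}$ and $\hat\phi^{1:i}$, respectively. A *solution of session $i$* is a weight vector $\theta^i$ that meets the constraints of the maximum entropy program,

$$\sum_{\xi\in\Xi}P(\xi;\theta^i)f(\xi)=\tilde\phi. \tag{2}$$

To allow for infeasible constraints, we also accept any maximizer of the M-step objective $\ell(\cdot\,;\tilde\phi)$ over a set of admissible weights containing $\theta_E$. We keep the normalization of I2RL [2], under which $\theta_E,\theta^i\in[0,1]^K$.

The learner does not see $g$, so $\theta^i$ is a function of $o$ and of internal randomness independent of $(g,o)$. Classifier scores that carry further information about $g$ are counted as part of $o$. No other property of the algorithm is used.

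## 4 Convergence Properties of RIMEO

### 4.1 The Confidence Bound

Section 5.2 of [1] assumes that the imputation is accurate:

$$\Pr\big(|\hat\phi_k-\tilde\phi_k|\le\varepsilon_s\text{ for all }k\big)\ge1-\delta_s, \tag{3}$$

where $\delta_s=2Ke^{-2n_s\varepsilon_s^2}$ for $n_s$ samples. It also assumes that every observation feature in a set $\Psi$ appears in the first session, and that the observation model is estimated entrywise within $\varepsilon_o$ with probability at least $1-\delta_o/K$. We need only (3). For $\varepsilon>0$, the constants of the theorem are

$$\delta=2Ke^{-2N\varepsilon^2},\qquad \varepsilon_r=\varepsilon+\varepsilon_s+L|\Psi|\varepsilon_o,\qquad \delta_r=\delta+\delta_s+\delta_o.$$

Here $\delta$ is the failure probability that [2, Theorem 1] assigns to a loss of $2K\varepsilon/(1-\gamma)$.

The loss to be bounded and its noise-free counterpart are

$$\Delta=LL(\theta_E)-LL(\theta^i),\qquad \Delta_0=\ell(\theta_E;\hat\phi)-\ell(\theta^i;\hat\phi).$$

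The following three results are proved in Appendix A. The first is deterministic.

LEMMA 1 (NOISE-FREE LOSS). *Every solution of session $i$ satisfies $\Delta_0\le\|\hat\phi-\tilde\phi\|_1$.*

The second holds for any sensor and any way of learning weights from the observations.

LEMMA 2 (COST OF NOISE). *For every $\tau>0$, we have $\Delta\le\Delta_0+\tau$ with probability at least $1-e^{-N\tau}$.*

Combining them gives the main result, whose second assertion is Theorem 1 of [1].

THEOREM 1 (CONFIDENCE). *Assume (3), and let $\theta^i$ be a solution of session $i$. For every $\tau>0$,*

$$LL(\theta_E)-LL(\theta^i)\le K\varepsilon_s+\tau \tag{4}$$

*with probability at least $1-\delta_s-e^{-N\tau}$. Moreover,*

$$LL(\theta_E)-LL(\theta^i)\le\frac{2K\varepsilon_r}{1-\gamma} \tag{5}$$

*with probability at least $\max(0,1-\delta_r)$.*

In (4), a failure probability of $\delta_s+\eta$ costs only $\tau=\log(1/\eta)/N$. The theorem does not require EM to reach a global maximum of the likelihood.

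### 4.2 Other Readings of the Statement

Nothing in this subsection is needed for Theorem 1. Its purpose is to examine the conventions adopted in Section 3. The proofs are in Appendix B.

One might score weights by the learner's own objective $\ell(\cdot\,;\tilde\phi)$, by the noise-free likelihood $\ell(\cdot\,;\hat\phi)$, or by the population likelihood $\ell(\cdot\,;\mu)$, where $\mu=\mathbb E f(g_1)$. One might also relax the constraints (2), which corresponds to an $\ell_1$ penalty on the weights [6]. The original bound holds in all these cases.

PROPOSITION 1 (OTHER CONVENTIONS). *Assume (3) and put $\beta=\varepsilon_r/(1-\gamma)$. Let $\theta^i$ be a solution of session $i$, or a maximizer of $\ell(\theta;\tilde\phi)-\beta\|\theta\|_1$ over $\mathbb R^K$. The learner may use information beyond $o$. Each of the following holds with probability at least $1-\delta-\delta_s$:*

*(a) $\ell(\theta_E;x)-\ell(\theta^i;y)\le2K\beta$ for all $x,y\in\{\tilde\phi,\hat\phi,\mu\}$. For this part, the $g_n$ may be i.i.d. from any distribution.*

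*(b) $\Delta\le2K\beta$.*

Three further changes are not possible.

PROPOSITION 2 (LIMITS). *The assumptions listed in Section 4.1 do not imply (5) after any one of the following changes:*

*(a) assumption (3) is made only for an estimate computed with the true observation model;*

*(b) the learned observation model replaces $P(o\mid g)$ in $LL(\theta^i)$, or in both likelihoods;*

*(c) the learner's weights may be unbounded, with (2) imposed exactly.*

## 5 Conclusion

The confidence bound for RIMEO follows from Bayes' rule and the inequalities of Jensen and Markov. Under the imputation assumption of [1], the term $L|\Psi|\varepsilon_o$ can be dropped, and the finite demonstration contributes only $\log(1/\eta)/N$.

**Limitations:** Like [1], we assume (3) and do not derive it. It is a strong assumption, because it covers any bias from the learned observation model as well as sampling error. Bound (4) concerns the observed demonstration and is not a generalization bound. Our comparison with the original proof is based on the main text of [1]; we did not have access to its supplementary appendix.

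## Appendix A: Proof of the Confidence Bound

Put $d=\theta_E-\theta^i$, so that $|d_k|\le1$ for every $k$.

**Proof of Lemma 1.** We have $\ell(\theta_E;\tilde\phi)\le\ell(\theta^i;\tilde\phi)$. This is immediate if $\theta^i$ is a maximizer. Under (2), it follows from Jensen's inequality:

$$\frac{Z(\theta_E)}{Z(\theta^i)}=\sum_\xi P(\xi;\theta^i)\,e^{d\cdot f(\xi)}\ge e^{d\cdot\tilde\phi}.$$

Therefore

$$\Delta_0=\ell(\theta_E;\tilde\phi)-\ell(\theta^i;\tilde\phi)+d\cdot(\hat\phi-\tilde\phi)\le\|\hat\phi-\tilde\phi\|_1.\qquad\blacksquare$$

**Proof of Lemma 2.** Bayes' rule gives $P(o;\theta)=P(g;\theta)P(o\mid g)/P(g\mid o;\theta)$, and all factors are almost surely positive at the realized pair $(g,o)$. The sensor factor $P(o\mid g)$ cancels between $\theta_E$ and $\theta^i$, leaving

$$\Delta=\Delta_0+\frac1N\log R,\qquad R=\frac{P(g\mid o;\theta^i)}{P(g\mid o;\theta_E)}.$$

Condition on $o$ and on the learner's internal randomness. Then $\theta^i$ is fixed, and $g$ has law $P(\cdot\mid o;\theta_E)$. The two posteriors have the same support, so the conditional mean of $R$ is $\sum_gP(g\mid o;\theta^i)=1$. Markov's inequality gives $\Pr(R>e^{N\tau})\le e^{-N\tau}$. $\blacksquare$

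**Proof of Theorem 1.** With probability at least $1-\delta_s-e^{-N\tau}$, the events in (3) and Lemma 2 both occur. Lemma 1 then gives (4).

If $\varepsilon\le1$, take $\tau=2\varepsilon^2$. Then $e^{-N\tau}\le\delta$ and $K\varepsilon_s+\tau\le2K\varepsilon_r/(1-\gamma)$, which proves (5).

If $\varepsilon>1$, then (5) holds surely. Indeed, $|d\cdot f|\le K/(1-\gamma)$, so changing $\theta^i$ to $\theta_E$ changes both the numerator and the denominator of (1) by a factor of at most $e^{K/(1-\gamma)}$. Thus $P(g;\theta_E)\le e^{2NK/(1-\gamma)}P(g;\theta^i)$ for every $g$. Multiplying by $P(o\mid g)$ and summing gives $\Delta\le2K/(1-\gamma)$. $\blacksquare$

## Appendix B: Proofs for the Other Readings

**Proof of Proposition 1.** We follow [6]. If $x$ and $y$ are within $\beta$ of $\tilde\phi$ in every coordinate, then

$$\ell(\theta_E;x)-\ell(\theta^i;y)\le\big[\ell(\theta_E;\tilde\phi)-\ell(\theta^i;\tilde\phi)\big]+\beta\|\theta_E\|_1+\beta\|\theta^i\|_1\le2K\beta. \tag{6}$$

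For a solution of the session, the last step holds because the bracket is nonpositive and both norms are at most $K$. For the penalized maximizer, it holds because the bracket is at most $\beta\|\theta_E\|_1-\beta\|\theta^i\|_1$.

Hoeffding's inequality [9] states that the average of $N$ independent variables in $[0,H]$ differs from its mean by more than $\varepsilon H$ with probability at most $2e^{-2N\varepsilon^2}$. A union bound over $k$ gives $\|\hat\phi-\mu\|_\infty\le\varepsilon/(1-\gamma)$ with probability at least $1-\delta$. Together with (3) and (6), this proves (a).

The $g_n$ remain independent given $o$, so the same bound holds with $m=\mathbb E[\hat\phi\mid o]$ in place of $\mu$. For every $\theta$, Jensen's inequality gives

$$LL(\theta)-LL(\theta_E)=\frac1N\log\sum_gP(g\mid o;\theta_E)\frac{P(g;\theta)}{P(g;\theta_E)}\ge\ell(\theta;m)-\ell(\theta_E;m).$$

Taking $\theta=\theta^i$ and applying (6) with $x=y=m$ proves (b). $\blacksquare$

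**Proof of Proposition 2.** Take $L=1$, $\gamma=1/2$ and a large integer $M$. A state-action pair consists of a bit $b$ and $M$ further bits, and these $M+1$ bits are the observation features. The $K=2M$ reward features are $M$ copies each of $b$ and $1-b$. With $w=1$, weights in $[0,1]^K$ realize any log-odds in $[-M,M]$ for $b=1$.

Both the true and the learned sensor replace the $M$ further bits by independent fair bits. All entries of both models therefore lie in $[0,2^{-M}]$, and we may take $\varepsilon_o=2^{-M}$. With $\varepsilon=\varepsilon_s=1/M$, the right side of (5) stays bounded as $M$ grows. For each $M$, fix $\delta_s+\delta_o<1/2$ and let $N\to\infty$. Then $\delta\to0$, every feature is observed with probability tending to one, and empirical averages converge to the values used below.

Let the learned sensor flip $b$ with odds $e^{-M/2}$. Run one session, imputing with the previous weights $\theta^0$ as in [1, Section 5.2], and give $\theta^0$ log-odds $-M$. The imputed odds of $b=1$ are $e^{-M/2}$ after an observed 1 and $e^{-3M/2}$ after an observed 0. If the observed bit is fair, (2) makes $\theta^1$ assign probability $q\sim\frac12e^{-M/2}$ to $b=1$, which weights in $[0,1]^K$ can do.

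(a) Let the expert's bit be fair, and let the true sensor read it exactly. The estimate computed with the true sensor equals $\hat\phi$. Yet $\Delta$ tends to $-\frac12\log(4q(1-q))=M/4+O(1)$.

(b) Give the expert log-odds $-M/4$, and let the true sensor replace $b$ by a fair bit. The limits of $\hat\phi$ and $\tilde\phi$ differ by $O(e^{-M/4})$ in each coordinate, so (3) holds for large $N$. Under the learned sensor, an observed 1 has probability $\Theta(e^{-M/4})$ with $\theta_E$ and $\Theta(e^{-M/2})$ with $\theta^1$. An observed 0 has probability $1-o(1)$ with both. The limiting loss is $M/8+O(1)$ if both likelihoods use the learned sensor, and $M/4+O(1)$ if only $LL(\theta^1)$ does.

(c) Keep the expert of (b), let the true sensor read $b$ exactly, and fix a large $M$. As the log-odds of $\theta^0$ tend to $-\infty$, the probability that $\theta^1$ assigns to $b=1$ tends to zero. Assumption (3) still holds, as in (b). The expert produces $b=1$ with fixed positive probability, so the limiting loss is unbounded. $\blacksquare$
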